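# Learning to Buy and Sell Demand Response with Strategic Customers and Nonlinear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator buys demand reductions from $N$ customers at a uniform price and resells them in a two-settlement market. We study how well it can learn that price when an unknown subset of the customers are fully patient and manipulate the data. Each customer has an unknown nonlinear response curve, assumed to have $\beta\ge6$ bounded derivatives and to yield a strongly concave profit. Demand shocks are IID and bounded, with a Lipschitz distribution function. For large $N$, we determine the optimal long-run regret per customer per day, up to constant factors, in two settings. If day-ahead prices have a limiting density that is bounded below on their range, it is $\Theta(1/N)$. If they cycle through $K$ equally spaced levels, it is $\Theta(1/N+\min\{N^{-2/3},K^{2-2\beta}\})$. The upper bounds use only posted prices and aggregate measurements. They hold in every Bayesian Nash equilibrium, provided that customers observe past play only through the published prices. The lower bounds hold in every equilibrium of every uniform-price mechanism, even one that meters customers individually and exchanges messages with them.

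## 1. Introduction

Residential demand response (DR) reaches wholesale markets through aggregators, which pay households to curtail and resell the curtailment. Khezeli and Bitar [1] showed how an aggregator can learn what to pay. Their aggregator posts one price to a fixed group of customers, sells a forward contract, and refits an affine demand curve each day. Its regret over $T$ days is $O(\log(T)\sqrt T)$. They offer this as a simple alternative to mechanism design, and leave nonlinear demand open.

That guarantee treats customers as price takers. But the same customers return every day, and one who makes demand look more elastic is rewarded with higher prices. Her influence is only of order $1/N$, yet three effects work against the aggregator. All customers push in the same direction. The slope of a nonlinear curve can be faked cheaply, by misbehaving only at prices that are rarely posted. Finally, posted prices summarize past behavior, so customers can use them to police a cartel.

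We ask how much the aggregator must lose to such customers, and whether posted prices remain competitive with more elaborate mechanisms.

*Contribution:* We answer both questions for smooth response curves with strongly concave profit (Assumptions 1 and 2), large $N$, and long horizons.

- When wholesale prices fill an interval, a posted-price policy has regret $O(1/N)$ per customer per day in every equilibrium (Theorem 1). Ignorance of the curves and manipulation together then cost no more than the profit from a bounded number of customers. Customers are assumed not to observe each other directly.
- No uniform-price mechanism can guarantee a smaller order, on any price path (Theorem 3).
- When prices cycle through $K$ equally spaced levels, we find the optimal order for every $K$ (Corollary 1). The aggregator is protected by the fineness of the price distribution. A large variance is not enough.

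*Related Work:* Demand learning with price takers is studied in [1, 2, 3]. Work on strategic behavior in DR addresses screening [4], baseline inflation [5], and communication under quadratic utilities [6].

In repeated sales, one fully patient buyer forces linear regret [7]. Known positive results assume that buyers are impatient or appear in few rounds [8, 9], or give each buyer a personal price computed from the other buyers' data [11, 12]. For a uniform price, Deng et al. [10] show that truthful bidding is an approximate equilibrium in large markets. This does not control profit in exact equilibria, where small gains can motivate cheap lies. To our knowledge, matching bounds for nonlinear demand, a uniform price, and patient customers who participate every day are new.

Several ideas come from earlier work. Wilson [13] and Klemperer and Meyer [14] explain how uncertainty disciplines the slope of a supply function. Noise was used to limit incentives in [15], and Gaussian process noise was used to mask functions in [16]. Noisy monitoring limits collusion in large games [17, 18], and our Lemma 4 resembles the variance bound of [19]. The lower bound combines Myerson's envelope argument [20] with a summation by parts in the spirit of the van Trees inequality [21].

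*Organization:* Section 2 gives the model and Section 3 the estimators. Section 4 presents the policy and the regret bounds. Proofs are in the Appendix.

## 2. Model

Aggregate quantities are measured per customer. We write $\langle v\rangle:=T^{-1}\sum_{t=1}^Tv_t$ for a time average.

### 2.1. Two-Settlement Market Model

The market is that of [1]. The day-ahead prices $\pi_1,\pi_2,\dots$ form a fixed sequence in $\mathcal I=[\underline\pi,\bar\pi]$. The real-time overage and shortage prices are independent of everything else and have means $\mu^+$ and $\mu^-$, where $\max\{0,\mu^+\}<\underline\pi<\bar\pi<\mu^-$.

On day $t$ the aggregator sells a contract $Q_t$, posts a price $p_t\in[0,\bar\pi]$, and receives a reduction $D_t$. Averaged over real-time prices, its profit is
$$(\pi_t-p_t)D_t-\ell_t(D_t-Q_t),\qquad \ell_t(u):=(\pi_t-\mu^+)[u]^++(\mu^--\pi_t)[-u]^+ .$$

### 2.2. Demand Response Model

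After seeing $p_t$, customer $i$ chooses a reduction $x_{it}\in\mathbb R$ at cost $\Gamma_i(x_{it})$. The aggregator measures
$$D_t=\frac1N\sum_{i=1}^Nx_{it}+\varepsilon_t .$$
The customer's *response curve* is $g_i:=(\Gamma_i')^{-1}$.

**Assumption 1.** Each $g_i$ belongs to the class $\mathcal G$ of functions $g\in C^\beta(\mathbb R)$ such that
$$\underline a\le g'\le\bar a,\qquad 0\le g(0)\le\bar b,\qquad |g^{(r)}|\le B\quad(2\le r\le\beta),$$
and $2g'(p)-(\pi-p)g''(p)\ge\underline a$ for all $\pi\in\mathcal I$ and $p\in[0,\bar\pi]$. The constants are known and satisfy $0<\underline a<\bar a$, $0<\bar b\le\underline a\,\underline\pi$ and $B>0$. The integer $\beta$ is at least $6$.

**Assumption 2.** The shocks $\varepsilon_t$ are IID with mean zero and $|\varepsilon_t|\le\bar\varepsilon$. Each is independent of the customers' information and of all choices made up to and including its day. Their distribution function $F$ is Lipschitz with constant $\Lambda\sqrt N$.

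The factor $\sqrt N$ accommodates an average of $N$ independent shocks with bounded densities. The class $\mathcal G$ is convex, so it contains $g:=N^{-1}\sum_ig_i$.

Define the *distortions* $z_{it}:=x_{it}-g_i(p_t)$ and $z_t:=N^{-1}\sum_iz_{it}$. With $U_i(p):=\max_x\{px-\Gamma_i(x)\}$, the customer's daily payoff is
$$p_tx_{it}-\Gamma_i(x_{it})=U_i(p_t)-L_{it},\qquad \frac{z_{it}^2}{2\bar a}\le L_{it}\le\frac{z_{it}^2}{2\underline a}.\tag{1}$$
A *price taker* always chooses $z_{it}=0$. A *strategic* customer maximizes her expected total payoff over the $T$ days. The aggregator does not know who is which.

### 2.3. Aggregator Profit

The marginal profit of a curve $f$ is
$$M_f(\pi,p):=(\pi-p)f'(p)-f(p).$$
For $g\in\mathcal G$ we have $-\partial_pM_g\in[\underline a,m]$, where $m:=2\bar a+\bar\pi B$. Also $M_g(\pi,0)\ge0>M_g(\pi,\pi)$. Hence $(\pi-p)g(p)$ is maximized at the unique zero $P_g^*(\pi)$ of $M_g(\pi,\cdot)$. The slope of $P_g^*$ lies between $\sigma_0:=\underline a/m$ and $\sigma_1:=\bar a/\underline a$. If $g$ and $g+f$ are in $\mathcal G$, the mean value theorem gives
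$$P^*_{g+f}(\pi)-P^*_g(\pi)=\vartheta\,M_f\big(\pi,P^*_g(\pi)\big)\quad\text{for some }\vartheta\in[1/m,1/\underline a].\tag{2}$$

The *oracle* knows $g$ and $F$. It commits to the prices $p_t^*:=P_g^*(\pi_t)$, so no customer gains by distorting. Its expected daily profit is $(\pi_t-p^*_t)g(p_t^*)-\ell_t^*$, where $\ell_t^*:=\min_q\mathbb E\,\ell_t(\varepsilon_t-q)$.

### 2.4. Policy Design and Regret

An *environment* is a joint law of the customers' curves, their kinds (strategic or price taking), and any additional private signals. A customer knows this law, the sequence $(\pi_t)$, and her own curve, kind and signal. She may randomize using a private seed.

The aggregator knows $N$ and $T$, and commits publicly to a rule from one of two classes.

- A *posted-price policy* uses only day-ahead prices, past values of $D_t$, and private randomization. It may publish prices in advance. During play, customers observe only the published prices.
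- A *uniform-price mechanism* may also depend on the environment, observe every $x_{it}$, and exchange arbitrary messages with customers. Price takers send messages by any given rule. The only payment is the common price $p_t$ per unit.

An *equilibrium* is a strategy profile in which each strategic customer best responds, for almost every realization of her initial information. The *regret* $\Delta(T)$ is the oracle's expected total profit minus the aggregator's. Put $\mathcal E:=\mathbb E\langle(p-p^*)^2\rangle$.

**Lemma 1.** *In any equilibrium,*
$$\frac{\Delta(T)}T=\mathbb E\big\langle(\pi-p^*)g(p^*)-(\pi-p)g(p)\big\rangle-\mathbb E\langle(\pi-p)z\rangle+\mathbb E\langle\ell(D-Q)-\ell^*\rangle .$$
*The first term lies between $\underline a\mathcal E/2$ and $m\mathcal E/2$, and the third is nonnegative.*

This follows from $D_t=g(p_t)+z_t+\varepsilon_t$ and the independence of $\varepsilon_t$. We call the three terms the *pricing*, *delivery* and *imbalance* losses. The delivery loss is of first order in the distortions and can have either sign. It is the main obstacle in both the upper and the lower bounds.

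Below, $c$, $C$ and $N_0$ denote positive constants. They depend only on the fixed parameters of Section 2.1, of Assumptions 1 and 2, and of Definition 1. In particular, they do not depend on $N$, $K$ or $T$.

## 3. Demand Model Learning

### 3.1. Marginal Profit Estimation

**Definition 1.** Fix $\nu>0$ and split $\mathcal I$ into $K$ equal cells. The price path is *$K$-spread* if the fraction of days in each cell converges to a limit of at least $\nu/K$.

Let $\mathcal P$ be the set of *schedules* $P:\mathcal I\to[0,\bar\pi]$ with difference quotients in $[\sigma_0,\sigma_1]$. Consider a stage $j$ of $\tau_jT$ consecutive days (up to rounding), in which $p_t=P_j(\pi_t)$ for some $P_j\in\mathcal P$. For data $v=(v_t)$, let $\bar v_k$ be the average over the days of the stage that fall in cell $k$, and put
$$|v|_j^2:=\frac1{\tau_jT}\sum_{t\in\text{stage }j}v_t^2 .$$

Suppose $K\ge2\beta$. For each $k$, choose $\beta$ pairwise nonadjacent cells within $2\beta$ cells of cell $k$. Let $q_k$ be the polynomial of degree less than $\beta$ for which $q_k(p_t)$ and $v_t$ have the same average in each chosen cell. Let $\chi_1,\dots,\chi_K$ be the piecewise linear partition of unity on $\mathcal I$ with nodes at the cell midpoints. Define the linear estimator
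$$(A_jv)(\pi):=\sum_k\chi_k(\pi)\,M_{q_k}\big(\pi,P_j(\pi)\big).$$
We use the norm $\|w\|_{\mathcal H}^2:=w(\underline\pi)^2+\int_{\mathcal I}(w')^2$.

**Lemma 2.** *Suppose each cell contains at least $\nu\tau_jT/(2K)$ days of the stage. Then $A_j$ is well defined and has the following properties.*

*(i) For all $v$, $\ \|A_jv\|_\infty\le CK\max_k|\bar v_k|\le CK^{3/2}|v|_j$ and $\|A_jv\|_{\mathcal H}\le CK^2|v|_j$.*

*(ii) Let $2\le r\le\beta$ and $v_t=f(p_t)$, where $f$ and its first $r$ derivatives are bounded by $1$ on $[0,\bar\pi]$. Then $\|A_jv-M_f(\cdot,P_j(\cdot))\|_\infty\le CK^{1-r}$ and $\|A_jv\|_{\mathcal H}\le C$.*

### 3.2. Contract Selection

Partition $\mathcal I\times[0,\bar\pi]$ into $O(\sqrt T)$ rectangles with sides at most $T^{-1/4}$. For each rectangle, run a separate copy of projected online subgradient descent on the days when it contains $(\pi_t,p_t)$. The losses are $Q\mapsto\ell_t(D_t-Q)$, the domain is $[-\bar\varepsilon,\ \bar b+\bar a\bar\pi+\bar\varepsilon]$, and the $n$th step size is $n^{-1/2}$. Both of our policies use this rule.

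**Lemma 3.** *The imbalance loss of this rule is at most*
$$C\min\big\{\mathbb E\langle|z|\rangle,\ \sqrt N\,\mathbb E\langle z^2\rangle\big\}+CT^{-1/4}\big(1+\mathbb E\langle|z|\rangle\big).$$

## 4. Learning to Buy and Sell with Strategic Customers

### 4.1. Masked Gradient Policy (MGP)

We first define a map $\Pi$ from continuous functions to a finite subset of $\mathcal P$. Given $w$, form
$$\pi\mapsto\min_{\pi'\in\mathcal I}\big\{w(\pi')+\max\{\sigma_0(\pi-\pi'),\ \sigma_1(\pi-\pi')\}\big\},$$
and clip the result between $\sigma_0(\pi-\underline\pi)$ and $\bar\pi-\sigma_0(\bar\pi-\pi)$. These operations produce an element of $\mathcal P$, fix every element of $\mathcal P$, and are nonexpansive in the supremum norm. Then round to a finite $1/N$-net of $\mathcal P$. It follows that
$$\|\Pi w-P\|_\infty\le\|w-P\|_\infty+1/N\qquad\text{for all }P\in\mathcal P.\tag{3}$$

Let $\rho:=1-\underline a/m$. Divide the horizon into stages $0,\dots,J$ with fractions $\tau_j\propto\rho^{-j/2}$, where $J$ is the least integer for which $\tau_0\le1/N$. Set
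$$s:=N^{-1/2}+K^{1-\beta},\qquad s_j:=s\,\tau_j^{-9/20}.$$
Start from any $P_0\in\mathcal P$. At the start of stage $j$, publish $P_j$, and post $p_t=P_j(\pi_t)$ throughout the stage. At its end, set
$$Y_j:=A_jD+s_j\xi_j,\qquad P_{j+1}:=\Pi\,(P_j+Y_j/m).\tag{4}$$
Here the $\xi_j$ are independent Brownian motions on $\mathcal I$, each started from a standard normal variable.

Wholesale prices supply the exploration. The noise $\xi_j$ serves to hide each customer's conduct from the others. To quantify this, let the *outcome* consist of all initial information, seeds and shocks, together with $Y_0,\dots,Y_{J-1}$. Write $\|X\|_2:=(\mathbb EX^2)^{1/2}$.

**Lemma 4 (Masking).** *Under the MGP, suppose one customer adds $v_t$ to the action prescribed by her strategy, where $v_t$ depends only on what she knows on day $t$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the outcome before and after this change. They are equivalent, and*
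$$\mathrm{KL}:=\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_{j<J}\frac{\mathbb E\|A_jv\|_{\mathcal H}^2}{2N^2s_j^2}.\tag{5}$$
*Moreover, for any two laws and any bounded $X$,*
$$|\mathbb EX-\mathbb E'X|\le2\sqrt{\mathrm{KL}}\,\|X\|_2+\mathrm{KL}\,\|X\|_\infty.\tag{6}$$

### 4.2. Upper Bounds on Regret

In the next two theorems, the threshold on $T$ may depend on $N$, $K$ and the price path. It does not depend on the environment or the equilibrium.

**Theorem 1 (Spread prices).** *Let $N\ge N_0$ and $2\beta\le K\le N^{1/10}$, and let the price path be $K$-spread. For all sufficiently large $T$, in every environment and every equilibrium, the MGP satisfies*
$$\Delta(T)\le CT\left(\frac1N+K^{2-2\beta}\right).$$

The proof rests on two estimates that feed each other. Small distortions give accurate prices. Accurate prices leave little variation in payoffs with which to reward distortion. Together they bound the root mean square distortion by $CN^{-3/4}$. This is still too large to control the delivery loss, so a second deviation is used to bound the one component of the distortion that affects profit.

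When there are few price levels, the aggregator must experiment.

**Theorem 2 (Periodic prices).** *Let $N\ge N_0$, and let the path cycle through any $K\ge1$ distinct levels. There is a posted-price policy such that $\Delta(T)\le CTN^{-2/3}$ for all sufficiently large $T$, in every environment and every equilibrium.*

These guarantees are not vacuous.

**Proposition 1.** *Both policies have an equilibrium whenever the joint law of the customers' initial information is absolutely continuous with respect to the product of its marginals. This includes all finite environments and those used in Theorem 3.*

### 4.3. A Lower Bound on Regret

**Theorem 3.** *Let $N\ge N_0$, $T\ge1$ and $d\in[0,1]$. Suppose that distinct values among $\pi_1,\dots,\pi_T$ differ by at least $d$; every path qualifies with $d=0$. There is an environment in which every equilibrium of every uniform-price mechanism satisfies*
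$$\Delta(T)\ge cT\left(\frac1N+\min\big\{N^{-2/3},\ d^{\,2\beta-2}\big\}\right).$$

The two terms have different sources. The first is an information rent. A customer whose curve is more concave than the population's lowers the optimal price by revealing lower costs, so accurate pricing induces her to withhold. The second comes from faking the slope in the gaps between price levels. In both cases the proof must rule out that the aggregator recovers its loss by pressing patient customers to over-deliver.

### 4.4. Discussion

**Corollary 1 (Optimal rates).** *Define $r_N$ for the following two kinds of price path.*

| Day-ahead prices | $r_N$ |
|---|---|
| Empirical distribution converges to a density bounded below by $\nu/(\bar\pi-\underline\pi)$ on $\mathcal I$ | $1/N$ |
| Cycle through the midpoints of $K$ equal cells, for any $K\ge1$ | $1/N+\min\{N^{-2/3},K^{2-2\beta}\}$ |

*For $N\ge N_0$ and all sufficiently large $T$, some posted-price policy guarantees $\Delta(T)\le CTr_N$ in every equilibrium of every environment. In some environment, every equilibrium of every uniform-price mechanism has $\Delta(T)\ge cTr_N$.*

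For the first row, apply Theorem 1 with $\lfloor N^{1/10}\rfloor$ cells and use $2\beta-2\ge10$. For the second, apply Theorem 2 if $K<N^{1/(3\beta-3)}$. Otherwise apply Theorem 1 with $\min\{K,\lfloor N^{1/10}\rfloor\}$ cells and $\nu=1/2$. Theorem 3 gives both lower bounds.

In these settings, individual meters and messages improve on posted prices by at most a constant factor. Two widely separated wholesale prices give the same order of regret as a constant price.

## 5. Conclusion

With patient customers and smooth nonlinear demand, no uniform-price mechanism can guarantee vanishing average regret for a fixed large population. When wholesale prices fill an interval, the unavoidable loss is of order $1/N$ per customer, and posted prices attain it.

The upper bounds concern long horizons, and require commitment and customers who cannot monitor each other directly. We have not optimized $N_0$ or the condition $\beta\ge6$. The optimal rate for rougher curves remains open.

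## Appendix A. Proof of Lemma 2

Fix $k$. The images under $P_j$ of the $\beta$ chosen cells are intervals at least $c/K$ apart. They all lie within $C/K$ of $P_j(\operatorname{supp}\chi_k)$. A polynomial attains its average over a cell at some point of the corresponding interval. A polynomial of degree less than $\beta$ whose averages vanish therefore has $\beta$ zeros, so $q_k$ exists and is unique.

Let $b_k$ be the largest absolute cell average of $v$ among the chosen cells. Lagrange's formula, applied at the points where $q_k$ attains its averages, gives
$$|q_k^{(l)}|\le CK^lb_k\quad\text{on }P_j(\operatorname{supp}\chi_k),\qquad l=0,1,2.\tag{7}$$
Since $|\chi_k'|\le CK$ and $P_j$ is Lipschitz, the $k$th summand of $A_jv$ is bounded by $CKb_k$ and its derivative by $CK^2b_k$. Its support has length at most $C/K$, and at most two supports overlap at any point. By Jensen's inequality, $\sum_kb_k^2\le C\sum_k\bar v_k^2\le CK|v|_j^2$. This proves (i).

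For (ii), subtract from $f$ its Taylor polynomial of degree $r-1$ at a point of $P_j(\operatorname{supp}\chi_k)$. The construction reproduces that polynomial. Applying (7) to the remainder gives $|(q_k-f)^{(l)}|\le CK^{l-r}$ for $l\le2$. Thus $A_jv-M_f(\cdot,P_j(\cdot))$ is bounded by $CK^{1-r}$ and its derivative by $CK^{2-r}\le C$. Finally, $M_f(\cdot,P_j(\cdot))$ is bounded and $C$-Lipschitz. ∎

## Appendix B. Proof of Lemma 3

For convex Lipschitz losses on a bounded interval, $n$ rounds of online subgradient descent lose at most $C\sqrt n$ relative to any fixed point, on every sample path [22]. The total over all rectangles is at most $CT^{3/4}$.

Pick a point $(\pi',p')$ in a rectangle, and let $\tilde\ell$ be the imbalance cost at $\pi'$. Let $q'\in[-\bar\varepsilon,\bar\varepsilon]$ minimize $\mathbb E\tilde\ell(\varepsilon_t-q)$, with minimum $\tilde\ell^*$. Compare with the contract $Q'=g(p')+q'$. Since $\ell_t(u)-\tilde\ell(u)=(\pi_t-\pi')u$, on days in the rectangle we have
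$$\ell_t(D_t-Q')-\ell_t^*\le\tilde\ell(\varepsilon_t+z_t-q')-\tilde\ell^*+CT^{-1/4}(1+|z_t|).$$
The function $u\mapsto\mathbb E\tilde\ell(\varepsilon_t+u-q')-\tilde\ell^*$ attains its minimum $0$ at $u=0$. It is $C$-Lipschitz, and its derivative is $C\sqrt N$-Lipschitz. It is therefore at most $C\min\{|u|,\sqrt Nu^2\}$. The claim follows because $\varepsilon_t$ is independent of $(p_t,z_t)$. ∎

## Appendix C. Proof of Lemma 4

Condition on the initial information, seeds, shocks and $Y_0,\dots,Y_{j-1}$. This determines the prices in stage $j$ and the actions of the other customers, identically under both laws. The conditional law of $Y_j$ is a translate of that of $s_j\xi_j$, and the two translates differ by $A_jv/N$. The Cameron–Martin norm of $\xi_j$ is $\|\cdot\|_{\mathcal H}$. The Cameron–Martin theorem and the chain rule give equivalence and (5).

For densities $f_0$ and $f_1$,
$$f_0-f_1=2\sqrt{f_0}\,(\sqrt{f_0}-\sqrt{f_1})-(\sqrt{f_0}-\sqrt{f_1})^2 .$$
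Multiply by $X$ and integrate. Cauchy–Schwarz and $\int(\sqrt{f_0}-\sqrt{f_1})^2\le\mathrm{KL}$ give (6). ∎

## Appendix D. Proof of Theorem 1

For large $T$, Lemma 2 applies in every stage, and stage $j$ has at most $2\tau_jT$ days. By construction,
$$\tau_0\ge\frac cN,\qquad J\le C\log N,\qquad\sum_j\tau_j^{1/10}\le C,\qquad\frac{K^4}{s_j^2}\le\frac{C\sqrt N\,\tau_j}{s^2}.\tag{8}$$
Define
$$e_j:=\|P_j-P_g^*\|_\infty,\quad\bar{\mathcal E}:=\sum_j\tau_j\mathbb Ee_j^2,\quad Z_i:=\mathbb E\langle z_i^2\rangle,\quad G_i:=\langle U_i(p)-U_i(p^*)\rangle,$$
and let $Z:=\max_iZ_i$. Then $\mathcal E\le2\bar{\mathcal E}$, $\mathbb E\langle z^2\rangle\le Z$, $\|G_i\|_\infty\le C$ and $\|G_i\|_2\le C\sqrt{\mathcal E}$. No deviation affects $p^*$, so a strategic customer maximizes $\mathbb E[G_i-\langle L_i\rangle]$.

A customer learns nothing during a stage, so her loss in that stage is determined at its start. If this loss exceeded $T$ times the oscillation of $U_i$ on $[0,\bar\pi]$, she would gain by taking prices from then on. Hence
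$$\sum_{t\in\text{stage }j}L_{it}\le CT\quad\text{almost surely}.\tag{9}$$

**Step 1: prices in terms of distortions.** The map $p\mapsto p+M_g(\pi,p)/m$ is a $\rho$-contraction that fixes $P_g^*(\pi)$. By (3), (4) and Lemma 2,
$$e_{j+1}\le\rho e_j+C\Big(K^{1-\beta}+K^{3/2}|z|_j+K\max_k|\bar\varepsilon_k|+s_j\|\xi_j\|_\infty+1/N\Big).$$
Here $\bar\varepsilon_k$ is the cell average of the shocks, which tends to zero in mean square as $T\to\infty$. For large $T$, therefore,
$$\|e_{j+1}\|_2\le\rho\|e_j\|_2+Cs_j+CK^{3/2}\big(\mathbb E|z|_j^2\big)^{1/2}.$$
Multiply by $\sqrt{\tau_{j+1}}=\rho^{-1/4}\sqrt{\tau_j}$ and take Euclidean norms in $j$. We have $\rho^{3/4}<1$, $\tau_0\le s^2$ and $\sum_j\tau_js_j^2\le Cs^2$, so
$$\bar{\mathcal E}\le C(s^2+K^3Z).\tag{10}$$

**Step 2: distortions in terms of prices.** Let customer $i$ deviate to price taking, so that $v=-z_i$. By (5), (8) and Lemma 2(i),
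$$\mathrm{KL}\le\frac{CZ_i}{N^{3/2}s^2}\le\frac{CZ_i}{\sqrt N}.$$
The deviation is unprofitable, so (1) and (6) give
$$\frac{Z_i}{2\bar a}\le\mathbb EG_i-\mathbb E'G_i\le C\sqrt{\mathrm{KL}\cdot\bar{\mathcal E}}+C\,\mathrm{KL}.$$
By (9), $Z_i$ is finite. For large $N$ the last term can be absorbed on the left, which yields $Z\le C\bar{\mathcal E}/(N^{3/2}s^2)$. In particular $K^3Z\le CN^{-1/5}\bar{\mathcal E}$, and this can be absorbed in (10). We obtain
$$\bar{\mathcal E}\le Cs^2,\qquad Z\le CN^{-3/2}.\tag{11}$$

**Step 3: the delivery loss.** Let customer $i$, whenever she is strategic, add $u\phi_t$ to her action, where $u>0$ and
$$\phi_t:=g_i'(p_t)(\pi_t-p_t)=\frac{g_i'g}{g'}(p_t)+\frac{g_i'(p_t)}{g'(p_t)}M_g(\pi_t,p_t).$$
The first term on the right is a function of $p_t$ with two bounded derivatives. The second is bounded by $Ce_j$ in stage $j$. Lemma 2 gives $\|A_j\phi\|_{\mathcal H}\le C(1+K^2e_j)$. By (5), (8) and (11), $\mathrm{KL}=u^2\mathcal J$, where
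$$\mathcal J\le\frac{C(1+\sqrt N s^2)}{N^2s^2}.$$

The derivative of $L_{it}$ with respect to $x_{it}$ is $g_i^{-1}(x_{it})-p_t=z_{it}/g_i'(p_t)+O(z_{it}^2)$, and its second derivative is bounded. At any given outcome, the deviation thus raises her loss on day $t$ by at most
$$u\big[(\pi_t-p_t)z_{it}+Cz_{it}^2\big]+Cu^2 .$$
Let $X:=G_i-\langle L_i\rangle$, regarded as a function of the outcome through her original strategy. By (9), $X$ and the $z_{it}$ are bounded under both laws. By (9) and (11), $\|\langle L_i\rangle\|_2^2\le CN^{-3/2}\log N$, so $\|X\|_2\le Cs$. The equilibrium condition gives
$$\mathbb EX\ge\mathbb E'X-u\,\mathbb E'\big\langle(\pi-p)z_i+Cz_i^2\big\rangle-Cu^2 .$$
Apply (6), divide by $u$, and let $u\downarrow0$. Since $\mathbb P'\to\mathbb P$ in total variation,
$$-\mathbb E\langle(\pi-p)z_i\rangle\le2\sqrt{\mathcal J}\,\|X\|_2+CZ_i\le C\big(N^{-1}+N^{-3/4}s+N^{-3/2}\big)\le Cs^2 .$$
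Averaging over $i$ bounds the delivery loss by $Cs^2$.

The pricing loss is at most $Cs^2$ by (11). For large $T$, the imbalance loss is at most $C/N$ by Lemma 3 and (11). Lemma 1 completes the proof. ∎

## Appendix E. Proof of Theorem 2

Suppose two curves $f_1,f_2\in\mathcal G$ differ by at most $e$ at $\beta$ points that are spaced $w\le1$ apart and lie within $O(w)$ of $P^*_{f_1}(\pi)$. Taylor's theorem, Lagrange interpolation and (2) give
$$|P^*_{f_1}(\pi)-P^*_{f_2}(\pi)|\le C(e/w+w^{\beta-1}).\tag{12}$$

**The policy.** Let $\delta:=N^{-1/(3\beta-3)}\ge N^{-1/15}$. There are three stages, the first two with fractions $\tau_0=N^{-2/3}$ and $\tau_1=\tau_0/\delta^2$. The prices of each stage are published at its start, so (9) holds.

In stage 0, cycle through a grid of mesh $\sqrt\delta$ in $[0,\bar\pi]$. To the average demand at each grid point, add independent Gaussian noise with standard deviation $\delta^{3/2}/\log N$. From a finite $\delta^2$-net of $\mathcal G$ in the supremum norm on $[0,\bar\pi]$, select the curve $\tilde g$ with the smallest maximum discrepancy from these values.

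Call stage 0 *successful* if every noisy average is within $\delta^{3/2}$ of $g$. In that case (12) gives $\|P^*_{\tilde g}-P_g^*\|_\infty\le C_1\delta$ for a constant $C_1$.

In stage 1, on days with the $k$th wholesale price $\pi^k$, cycle through $\beta$ feasible prices spaced $\delta$ apart, one of which is $P^*_{\tilde g}(\pi^k)$. Let $V^k\in\mathbb R^\beta$ contain the average demands at these prices.

In stage 2, on days with wholesale price $\pi^k$, post
$$\hat p^k:=\min\Big\{\bar\pi,\ \inf_f\Big[P_f^*(\pi^k)+\frac{C_2}\delta\|V^k-f\|\Big]\Big\}.$$
The norm is the maximum over the $\beta$ prices. The infimum is over $f\in\mathcal G$ with $|P^*_f(\pi^k)-P^*_{\tilde g}(\pi^k)|\le C_1\delta$, and $C_2$ is the constant in (12) for such curves. The price $\hat p^k$ is $(C_2/\delta)$-Lipschitz in $V^k$. On success, (12) also gives
$$|\hat p^k-P_g^*(\pi^k)|\le C\big(\|V^k-g\|/\delta+N^{-1/3}\big).\tag{13}$$

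**Stages 2 and 1.** Nobody distorts in stage 2. Suppose customer $i$ takes prices from stage 1 onward. The other customers act as before in stage 1, so the final prices move by at most $C|z_i|_1/(N\delta)$ on average over $k$. Hence $\tau_1\mathbb E|z_i|_1^2\le C\,\mathbb E|z_i|_1/(N\delta)$, and so
$$\mathbb E|z_i|_1^2\le C\delta^2N^{-2/3}.\tag{14}$$

**Stage 0.** Suppose instead that she takes prices in stage 0 and then resumes her strategy. Let the outcome consist of the initial information, seeds, shocks and noisy averages of stage 0. As in Appendix C,
$$\mathrm{KL}\le C\delta^{-7/2}N^{-2}\log^2(N)\,\mathbb E|z_i|_0^2 .$$
The variable $X:=G_i-T^{-1}\sum_{t\in\text{stage }1}L_{it}$ is the same function of the outcome under both laws. By (9) and (14), $\|X\|_\infty\le C$ and $\|X\|_2^2\le C(\mathcal E+N^{-4/3})$. Equilibrium gives $c\tau_0\mathbb E|z_i|_0^2\le\mathbb EX-\mathbb E'X$. Applying (6) and absorbing its last term, we get
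$$\mathbb E|z_i|_0^2\le C\delta^{-7/2}N^{-2/3}\log^2(N)\,(\mathcal E+N^{-4/3}).\tag{15}$$

For large $N$ and $T$, the added noise and the averaged shocks are each at most $\delta^{3/2}/3$ in absolute value at all grid points, except with probability $2/N$. By Markov's inequality, some averaged distortion exceeds this level with probability at most $C\delta^{-7/2}\mathbb E|z|_0^2$. By (15), stage 0 therefore fails with probability at most
$$C/N+CN^{-1/5}\log^2(N)\,\mathcal E .$$
By (13) and (14), for large $T$,
$$\mathcal E\le C\big(\tau_0+\tau_1\delta^2+N^{-2/3}+\mathbb P\{\text{failure}\}\big).$$
Thus $\mathcal E\le CN^{-2/3}$. Finally, (14) and (15) give $\mathbb E\langle|z|\rangle\le C(\tau_0+\tau_1\delta N^{-1/3})\le CN^{-2/3}$. Lemmas 1 and 3 complete the proof. ∎

## Appendix F. Proof of Proposition 1

We use Balder's theorem [23]. Consider a Bayesian game with finitely many players, compact metric action spaces, and bounded measurable payoffs that are continuous in the action profile. If the law of the types is absolutely continuous with respect to the product of its marginals, the game has an equilibrium in randomized strategies.

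Under either policy, price taking is optimal in the last stage, and there are finitely many public histories before that stage. By the argument for (9), nothing is lost by requiring $|z_{it}|\le C\sqrt T$. A contingent plan of distortions is then a point in a compact Euclidean set.

Gaussian noise makes the probabilities of these histories continuous in the plans. The final prices in Appendix E are continuous as well. Assign to each price taker a continuous payoff that is uniquely maximized by the zero plan, and apply the theorem. ∎

## Appendix G. Proof of Theorem 3

### G.1. The environments

Put
$$a:=\frac{\underline a+\bar a}2,\qquad y_0:=\frac{\bar b}{2a},\qquad y:=p+y_0,\qquad p_t^\circ:=\frac{\pi_t-y_0}2 .$$
The price $p_t^\circ$ is optimal for any curve that is a positive multiple of $y$, and
$$\pi_t-p=y-2(p-p_t^\circ).\tag{16}$$
Fix a smooth, compactly supported $\psi$ with $\psi(y)=y^2$ on $[0,2(y_0+\bar\pi)]$. For a small $\eta\ge0$, let $h(y):=a(y-\eta\psi(y))$. Let $f$ be a smooth function of $p$ that is small together with its first $\beta$ derivatives. We choose $\eta$ and $f$ in G.4 and G.5.

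Let $\lambda:=N^{2/5}$ and $\kappa_0:=1-3\log(N)/\lambda$. Let $\varphi$ be the density on $[\kappa_0,1]$ proportional to $e^{\lambda\kappa}$. Then
$$\varphi'=\lambda\varphi,\qquad\varphi(1)-\varphi(\kappa_0)=\lambda,\qquad\varphi(\kappa_0)\le N^{-2}.$$

Draw $(q_1,q_2,q_3)$ from the Dirichlet$(1,3,3)$ law. Given this vector, the first $n:=\lfloor N/2\rfloor$ customers draw independent labels with these probabilities. Independently of the labels, they draw IID parameters $\kappa_i\sim\varphi$.

| Label | Kind | Response curve |
|---|---|---|
| 1 | strategic | $h(y/\kappa_i)$ |
| 2 | price taker | $h(y/\kappa_i)+f(p)$ |
| 3 | price taker | $h(y)$ |

Customers observe only their own kind and curve. The other $N-n$ customers are price takers with curve $a\big(y+\frac n{N-n}\eta\psi(y)\big)$. Thus $g=ay$ when all labels equal 3. For small $\eta$ and $f$ and large $N$, all these curves lie in $\mathcal G$.

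F a mechanism and an equilibrium, and let $r$ be the supremum of $|p_t^*-p_t^\circ|$ over days and profiles of labels and parameters.

### G.2. Summation by parts

Let $n_k$ count the customers with label $k$, and let $\mathbf 1_i$ indicate that customer $i$ has label 1. For a bounded random variable $X$, let $X^{i\to k}$ be its conditional expectation at the profile in which the label of $i$ is changed to $k$.

The probability of a labeling is proportional to $n_1!\,(n_2+2)!\,(n_3+2)!$. Changing one label from $k\in\{2,3\}$ to 1 multiplies it by $(n_1+1)/(n_k+2)$. Therefore
$$\sum_i\mathbb E\big[\mathbf 1_i(X-X^{i\to k})\big]=\mathbb E[S_kX],\qquad S_k:=n_1-\frac{n_k(n_1+1)}{n_k+2}=\frac{2(n_1+1)}{n_k+2}-1 .\tag{17}$$
We have $0\le n_1-S_k\le N$, and taking $X=1$ shows $\mathbb ES_k=0$. Given $q_k$, the count $n_k$ is binomial, so
$$\mathbb E\big[(n_k+2)^{-2}\mid q_k\big]\le\big[(n+1)(n+2)q_k^2\big]^{-1}.$$
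Since $q_k\sim\text{Beta}(3,4)$ has $\mathbb Eq_k^{-2}=15$, it follows that $\mathbb ES_k^2\le60$.

### G.3. A bound on over-delivery

Let $\Gamma$ be the convex conjugate of $y\mapsto\int_0^yh$. Up to a constant, a strategic customer with parameter $\kappa$ has daily payoff $yx-\kappa\Gamma(x)$. On the feasible prices,
$$W_\kappa(y):=\kappa\max_x\{yx-\kappa\Gamma(x)\}=a\Big(\frac{y^2}2-\frac{\eta y^3}{3\kappa}\Big).$$
Write $W:=W_1$, and note that $W'\ge c$ for small $\eta$.

Fix $i$. Given that she is strategic, her beliefs about the others do not depend on $\kappa$. Her optimal value $\mathcal V(\kappa):=\sup\mathbb E\langle yx-\kappa\Gamma(x)\rangle$ is therefore a supremum of affine functions of $\kappa$. It is finite and convex for $\kappa>0$, and hence Lipschitz on $[\kappa_0,1]$. For almost every $\kappa$ we have $\mathcal V'(\kappa)=-\mathbb E_\kappa\langle\Gamma(x_i)\rangle$, where $\mathbb E_\kappa$ denotes equilibrium expectation given her type.

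Put $\Phi(\kappa):=\kappa\mathcal V(\kappa)$, which is bounded by $C$. Use the identity $\kappa\Gamma(x_{it})=\kappa\Gamma(h(y_t/\kappa))+y_tz_{it}+L_{it}$. For almost every $\kappa$,
$$\Phi(\kappa)=\mathbb E_\kappa\langle W_\kappa-\kappa L_i\rangle,\qquad\Phi'(\kappa)=\mathbb E_\kappa\langle\partial_\kappa W_\kappa-yz_i-2L_i\rangle .$$
A strategic customer with $\kappa=1$ can imitate label 3 without distorting. Hence
$$\Phi(1)\ge\mathbb E\big[\langle W\rangle^{i\to3}\mid\mathbf 1_i=1\big].$$
Integration by parts gives
$$-\int\varphi\,\Phi'=\lambda\Big[\int\varphi\,\Phi-\Phi(1)\Big]+O(N^{-2}).$$
A direct calculation gives
$$\partial_\kappa W_\kappa+\lambda(W_\kappa-W)=\frac{a\eta y^3}3\,\zeta(\kappa),\qquad\zeta(\kappa):=\kappa^{-2}+\lambda(1-\kappa^{-1}).$$
Combine these facts, discard $-2L_i\le0$, and use (1) with $\kappa\ge1/2$. Then multiply by $\mathbb P\{\mathbf 1_i=1\}$, sum over $i$, and apply (17). With $\Xi:=\sum_i\mathbf 1_i\zeta(\kappa_i)$, the result is
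$$N\,\mathbb E\Big\langle yz+\frac{\lambda}{4\bar a}z^2\Big\rangle\le\lambda\,\mathbb E\big[S_3\langle W(y)\rangle\big]+\frac{a\eta}3\,\mathbb E\big[\Xi\langle y^3\rangle\big]+\frac CN .\tag{18}$$

Since $\varphi\zeta$ is the derivative of $\varphi\cdot(1-\kappa^{-1})$, we have $|\mathbb E\zeta|\le N^{-2}$. Also $\mathbb E\zeta^2\le C$, so $\mathbb E\Xi^2\le CN$. By Cauchy–Schwarz, replacing $y$ with $y^*:=p^*+y_0$ on the right of (18) changes that side by at most $C(\lambda+\eta\sqrt N)\sqrt{\mathcal E}$.

By (2), changing the label of $i$ from 1 to 3 moves each $y_t^*$ by at most $C(1-\kappa_i)/N$. After this change, $y^*$ does not depend on $\kappa_i$. Consequently,
$$\mathbb E\big[\Xi\langle y^{*3}\rangle\big]\le C\,\mathbb E\big[|\zeta(\kappa)|(1-\kappa)\big]+C/N\le C/\lambda .$$
The same sensitivity bound and (17) give
$$R:=\lambda\,\mathbb E\big[S_3\langle W(y^*)\rangle\big]=\lambda\sum_i\mathbb E\Big[\mathbf 1_i\big(\langle W(y^*)\rangle-\langle W(y^*)\rangle^{i\to3}\big)\Big]\le C .$$

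By (16), $(\pi-p)z\le yz+\frac\lambda{4\bar a}z^2+\frac{4\bar a}\lambda(p-p^\circ)^2$. Also $\mathbb E\langle(p-p^\circ)^2\rangle\le2\mathcal E+2r^2$. Lemma 1 and (18) now give
$$\frac{\Delta(T)}T\ge\frac{\underline a}2\mathcal E-\frac{R+C/\lambda}N-\frac{C(\lambda+\eta\sqrt N)\sqrt{\mathcal E}}N-\frac{C(\mathcal E+r^2)}\lambda .$$
Apply Young's inequality to the term containing $\sqrt{\mathcal E}$. For large $N$,
$$\frac{\Delta(T)}T\ge\frac{\underline a}4\mathcal E-\frac{R+C\eta^2+CN^{-1/5}}N-\frac{Cr^2}\lambda ,\tag{19}$$
where the constants do not depend on $\eta$ or $f$.

### G.4. The information rent

Take $f=0$ and $\eta>0$. By (2), $r\le C\log(N)/\lambda$, so $r^2/\lambda=o(1/N)$.

Changing a label from 3 to 1 adds to $g$ a function that, on the feasible prices, equals
$$w(p)=\frac aN\big[(\kappa_i^{-1}-1)y-\eta(\kappa_i^{-2}-1)y^2\big].$$
By (16), whenever $|p-p_t^\circ|\le r$,
$$M_w(\pi_t,p)=-\frac{a\eta}N(\kappa_i^{-2}-1)y^2-2(p-p_t^\circ)w'(p)\le-\frac{1-\kappa_i}N\,(c\eta-Cr).$$
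For fixed $\eta$ and large $N$, (2) shows that every optimal price falls by at least $c\eta(1-\kappa_i)/N$. We have $W'\ge c$, $\mathbb En_1=n/7$ and $\lambda\,\mathbb E(1-\kappa_i)\ge1/2$. Hence $R\le-c\eta$.

Fix $\eta$ so small that this term dominates $C\eta^2$ in (19). Then, for large $N$,
$$\Delta(T)/T\ge c/N.\tag{20}$$

### G.5. Faking the slope

Suppose $d>0$. Take $\eta=0$, so that $W_\kappa=W$ for all $\kappa$. Let $\omega:=c_0\min\{N^{-1/3},d^{\beta-1}\}$ for a small constant $c_0$. Fix a smooth $\chi$ supported in $[-\frac14,\frac14]$, with $\chi(u)=u$ on $[-\frac18,\frac18]$. Define
$$f(p):=\omega d\sum_{p^\circ}\chi\Big(\frac{p-p^\circ}d\Big),$$
where the sum runs over the distinct values of $p_t^\circ$.

These values are at least $d/2$ apart. Hence $f$ and its first $\beta$ derivatives are at most $Cc_0$ in absolute value. Moreover, for every $t$,
$$|f(p)|\le C\omega|p-p_t^\circ|\ \text{ for all }p,\qquad f(p)=\omega(p-p_t^\circ)\ \text{ if }|p-p_t^\circ|\le d/8 .$$
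The average curve is a multiple of $y$ plus $n_2f/N$. By (2), $r\le C\omega$, which is at most $\min\{d,y_0\}/8$ for small $c_0$. It follows that
$$M_f(\pi_t,p_t^*)=\omega\big[p_t^\circ+y_0-2(p_t^*-p_t^\circ)\big]\ge\omega y_0/2 .$$
Changing a label from 1 to 2 thus raises every optimal price by at least $c\omega/N$. By (17) and Cauchy–Schwarz,
$$\mathbb E\big[S_2\langle W(y)\rangle\big]\le-c\omega+C\sqrt{\mathcal E}.$$

On the other hand, a strategic customer can imitate label 2 with the same $\kappa_i$, at a daily loss of at most $f(p_t)^2/(2\underline a)$. Multiply this incentive constraint by $\kappa_i$ and sum over $i$. Using (17) and $0\le n_1-S_2\le N$, we get
$$\mathbb E\big[S_2\langle W(y)\rangle\big]\ge-CN\,\mathbb E\langle f(p)^2\rangle\ge-CN\omega^2(\mathcal E+\omega^2).$$
If $\mathcal E\le\omega^2$, the last two displays give $c\omega\le C\sqrt{\mathcal E}+Cc_0^3\omega$, with constants independent of $c_0$. For small $c_0$ we therefore have $\mathcal E\ge c\omega^2$ in all cases. Since $R\le C$ and $r\le C\omega$, (19) gives, for large $N$,
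$$\Delta(T)/T\ge c\,\omega^2-C/N.\tag{21}$$

If the first term in (21) is at least twice the second, use this environment. Otherwise, and also when $d=0$, use the environment of G.4 and the bound (20). In either case the theorem follows. ∎
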